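# Deviations, limit laws and unimodality for the number of descents in a random linear extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unimodality form of Neggers' conjecture asserts that the number of descents of a uniform linear extension of a naturally labelled poset has a unimodal distribution. For every $\delta>0$, we prove it for all sufficiently large naturally labelled posets whose longest chain contains at most a fraction $1-\delta$ of the elements. For these posets, the distribution is strictly log-concave near its mean, and we determine the ratio of consecutive probabilities in the moderate and large deviation zones. The proofs rely on convexity properties of the order polytope.

## 1. Introduction

Let $P$ be a poset on $\{1,\dots,n\}$. All posets in this paper are *naturally labelled*, which means that $a\prec b$ implies $a<b$. A linear extension of $P$ is a word $w=w_1\cdots w_n$ listing its elements so that $a$ comes before $b$ whenever $a\prec b$. It has a descent at $k$ if $w_k>w_{k+1}$. Denote by $h_k$ the number of linear extensions with $k$ descents, and by $D$ the number of descents of a uniform linear extension. The height $H$ is the largest number of elements in a chain. It is classical [23] that $(h_k)$ does not depend on the natural labelling, and that $D$ takes the values $0,\dots,d$, where
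$$d=n-H.$$

For an antichain, $D$ counts the descents of a uniform permutation. Tanny [26] identified its law with that of the integer part of a sum of independent uniform variables. Bercu, Bonnefont and Richou [3] obtained sharp large deviations and concentration inequalities, both from this identity and from an explicit generating function. Neither tool is available for a general poset.

Neggers [21] conjectured in 1978 that $\sum h_kz^k$ has only real zeros. Brändén [5] disproved Stanley's extension of the conjecture to arbitrary labellings, and Stembridge [25] disproved the original. The conjecture that $(h_k)$ is unimodal, see Brenti [8], has survived. It was proven for graded posets by Reiner and Welker [22], see also [6], for series-parallel posets by Wagner [27], and for width two by Alexandersson and Jal [1]. In general, $h_k$ is known to be nonincreasing for $k\ge\lfloor (n+1)/2\rfloor$, see [2].

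We establish unimodality for all large posets of height at most $(1-\delta)n$, without any other structural assumption. The strategy is to carry the questions of [3] over to linear extensions, with enough precision to decide the sign of $h_{k+1}-h_k$ for every $k$. Away from the mean, this is a deviation problem. Near the mean, we replace the central limit theorem by the statement that all limit laws are log-concave. The two ends of the sequence are treated by double counting.

Section 2 presents the tools, and Section 3 the main results. Three keystone lemmas are gathered in Section 4. The remaining proofs occupy Sections 5 to 8.

## 2. Our convexity approach

Let $w$ be uniform among the $e(P)$ linear extensions. Given the letters outside a window of consecutive positions, the word inside is a uniform linear extension of the subposet it spans. Let $\tau_k$ exchange $w_k$ and $w_{k+1}$ if they are incomparable, and do nothing otherwise. These involutions connect all linear extensions, and each changes $D$ by at most one. We write $\nabla_kF=F\circ\tau_k-F$, and $\|\cdot\|$ for the $L^2$ norm.

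Put $\chi_k=1$ if $w_k<w_{k+1}$ and $\chi_k=-1$ otherwise, and let
$$b_k=\mathbf 1_{\{w_k\prec w_{k+1}\}},\qquad \alpha_k=\chi_k-b_k,\qquad B=\sum_k b_k,\qquad X=\sum_k\chi_k=n-1-2D.$$
Observe that $\alpha_k\circ\tau_k=-\alpha_k$. Let $N_1,N_2,N_3$ count the triples of consecutive letters that form, respectively, a chain, a $\vee$ and a $\wedge$. A *basic statistic* is a linear combination of $n,B,N_1,N_2,N_3$ whose coefficients are absolute constants.

The order polytope [24] is
$$\mathcal O=\{x\in[0,1]^P:\ x_a\le x_b\text{ whenever }a\prec b\}.$$
If $U_1<\dots<U_n$ is an ordered uniform sample independent of $w$, then $x_{w_k}=U_k$ defines a uniform point of $\mathcal O$. We shall move its facets by setting
$$Z(s)=\int_0^\infty e^{-L}\operatorname{vol}\{x\in[0,L]^P:\ x_b-x_a\ge-s\text{ whenever }b\text{ covers }a\}\,dL.$$
Clearly $Z(0)=e(P)$, and $Z$ is log-concave by Prékopa's theorem.

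We also use the following known results.

**Order polynomials** [23, §3.15]. Each order-preserving map $f:P\to\{1,\dots,m\}$ satisfies $f(w_1)\le\dots\le f(w_n)$, with strict inequalities at the descents, for exactly one linear extension $w$. The same holds for strictly order-preserving maps, with ascents in place of descents. The numbers of these maps are
$$\Omega(m)=\sum_kh_k\binom{m+n-1-k}{n},\qquad \bar\Omega(m)=\sum_kh_k\binom{m+k}{n}.\tag{2.1}$$

**The Prékopa–Leindler and Brascamp–Lieb inequalities** [7]. If nonnegative functions on $\mathbb R^n$ satisfy $F_1(y)F_2(y')\le F_3(\frac{y+y'}2)^2$, then $\int F_1\int F_2\le(\int F_3)^2$. Moreover, a Gaussian law with covariance $\varepsilon^2I$, conditioned on a convex set, satisfies $\operatorname{Var}F\le\varepsilon^2\,\mathbb E|\operatorname{grad}F|^2$.

**The discrete Prékopa–Leindler inequality** ([17], [16, Theorem 1.2]). For nonnegative functions on $\mathbb Z^n$,
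$$F_1(f)F_2(f')\le F_3\big(\big\lfloor\tfrac{f+f'}2\big\rfloor\big)F_3\big(\big\lceil\tfrac{f+f'}2\big\rceil\big)\ \text{ for all }f,f'\quad\Longrightarrow\quad\sum F_1\sum F_2\le\Big(\sum F_3\Big)^2.\tag{2.2}$$
Rounded averages of order-preserving maps are order-preserving, and likewise for strict maps. Hence $\Omega$ and $\bar\Omega$ are log-concave sequences, see also [8].

**Fishburn's inequality** ([14], [10, Theorem 1.1]). If $a\ne z$ are minimal in a poset $Q$, then
$$e(Q-a)\,e(Q-z)\le e(Q)\,e(Q-a-z).\tag{2.3}$$

## 3. Main results

### 3.1. Unimodality

**Theorem 3.1.** *For every $\delta>0$, there is $n_0(\delta)$ such that $(h_0,\dots,h_d)$ is unimodal for every naturally labelled poset with $n\ge n_0(\delta)$ elements and height at most $(1-\delta)n$.*

**Remark 3.1.** This does not settle the whole conjecture. The threshold $n_0$ comes from a compactness argument and is not explicit, and non-natural labellings are not covered. Putting a chain on top of $P$ leaves $(h_k)$ unchanged, so the same statement without a height assumption would be the conjecture for all naturally labelled posets.

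### 3.2. Concentration, deviations and limit laws

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every poset and all real $t$,*
$$\mathbb E e^{t(D-\mathbb ED)}\le e^{Cnt^2},\qquad \mathbb E e^{t(B-\mathbb EB)}\le e^{Cnt^2}.$$

From now on, limits refer to an arbitrary sequence of posets with $n\to\infty$. Let $\mathbb P_t$ be the law on linear extensions proportional to $e^{tD}$.

**Theorem 3.3.** *Fix $\eta>0$. Assume that $\eta n\le k\le d-\eta n$ and $|k-\mathbb ED|/\sqrt n\to\infty$. If $t$ is the solution of $\mathbb E_tD=k$, then*
$$\log\frac{h_{k+1}}{h_k}=-t\,(1+o(1)).$$

**Theorem 3.4.** *Every limit law of $(D-\mathbb ED)/\sqrt n$ is log-concave, possibly a point mass. Moreover, fix $\eta,A>0$ and assume that $\mathbb ED\ge\eta n$. Then, for $n$ large enough,*
$$h_k^2>h_{k-1}h_{k+1}\qquad\text{whenever }|k-\mathbb ED|\le A\sqrt n.$$

## 4. Three keystone lemmas

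The first lemma compares $Z$ with the Laplace transform of $X$.

**Lemma 4.1.** *There is $s_0>0$ and, for each sign of $s$, there are basic statistics $\Gamma,\Gamma'$ such that, uniformly in $P$ and in $|s|\le s_0$,*
$$\log\frac{Z(s)}{Z(0)}=\log\mathbb Ee^{sB+s^2\Gamma}+O(n|s|^3+s^2),$$
$$\log\mathbb Ee^{sX}=\log\mathbb Ee^{sB+s^2\Gamma'}+O(n|s|^3+s^2).$$

*Proof.* We start with a reduction. Let $G=\sum G_k$, where $G_k$ is a bounded function of $w_k,w_{k+1},w_{k+2}$. Its *local average* is its mean over the admissible orders of these three letters. Reordering them multiplies $e^{sB+s^2G}$ by $1+O(s)$. Differentiating along a linear interpolation, we see that replacing each $G_k$ by its local average changes $\log\mathbb Ee^{sB+s^2G}$ by $O(n|s|^3)$.

There are five posets on three elements. The local average of $b_k$ takes the distinct values $0$ and $1/3$ on the two disconnected ones. Consequently, if the local averages of $G$ depend only on the isomorphism type of the triple, then $G$ can be replaced by a basic statistic at a cost $O(n|s|^3+s^2)$.

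To expand $Z(s)$, sort the coordinates of $x$ and cut at each gap larger than $|s|$. The resulting clusters $Q$ are the successive differences of a chain of ideals, and the constraints between different clusters then hold automatically. Each cut gap integrates to $e^{-|s|}$. Therefore
$$\frac{Z(s)}{Z(0)}=e^{-|s|(n-1)}\,\mathbb E\,\Xi_n,\qquad \Xi_k=\sum\prod_Q\omega(Q),$$
where the sum runs over the decompositions of $w_1\cdots w_k$ into factors $Q$. Here $e(Q)e^{-|s|(|Q|-1)}\omega(Q)$ is the integral of $e^{-\text{diameter}}$ over the admissible single-cluster configurations of $Q$, modulo translations.

We have $\omega=1$ for one letter, and $\omega(w_kw_{k+1})=(e^{|s|}-1)(1+b_k\operatorname{sgn}s)$. For three letters, scaling gives $\omega=c\,s^2+O(|s|^3)$, where $c$ depends only on the isomorphism type and on the sign of $s$.

If $|Q|=j$, let the lowest point range over $[0,|s|]$, and add $(i-1)|s|$ to the coordinate with the $i$th smallest label. The result lies in the order polytope of $Q$ dilated by $2j|s|$. Hence $\omega(Q)\le(C|s|)^{j-1}$. The ratios $\Xi_k/\Xi_{k-1}$ are at least one. Splitting off the last factor, we get for $k\geq 3$
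$$\frac{\Xi_k}{\Xi_{k-1}}=1+\omega(w_{k-1}w_k)\big(1-\omega(w_{k-2}w_{k-1})\big)+\omega(w_{k-2}w_{k-1}w_k)+O(|s|^3).$$
Taking logarithms and using the reduction gives the first formula.

For the second, put $f_k=b_k+\lambda\alpha_k$ with $0\le\lambda\le1$, and
$$\Phi_\lambda=s\sum_kf_k+\frac{s^2}2\sum_{|k-l|\le1}(\chi_k\chi_l-f_kf_l).$$
Let $\nu$ be the law proportional to $e^{\Phi_\lambda}$. Pairing $w$ with $\tau_kw$ yields
$$\mathbb E_\nu\alpha_k=\tfrac12\mathbb E_\nu\big[\alpha_k(1-e^{\nabla_k\Phi_\lambda})\big]=s\sum_{|l-k|\le1}\mathbb E_\nu[\alpha_kf_l]+O(s^2).$$
Thus $\partial_\lambda\log\mathbb Ee^{\Phi_\lambda}=O(n|s|^3)$. Now $\Phi_1=sX$. The reduction applies to $\Phi_0$, because $\chi_k\chi_{k+1}$ is a function of the number of descents of a triple, whose law depends only on the isomorphism type. ∎

The second lemma shows that the second-order terms are deterministic. Its proof uses the Knothe map [18] and the remainder in the entropy inequality, in the spirit of [11].

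**Lemma 4.2.** *Let $\nu$ be a law on linear extensions whose entropy relative to $\mathbb P$ is $o(n)$. Then $\mathbb E_\nu\Gamma=\mathbb E\Gamma+o(n)$ for every basic statistic. In particular, $\operatorname{Var}\Gamma=o(n^2)$.*

*Proof.* Let $x$ be uniform in $n\mathcal O$. Put $\gamma_v(x)=x_v-\max_{a\prec v}x_a$, with $\max\emptyset=0$, and call the maximizer the *parent* of $v$.

Consider first any law on $n\mathcal O$ with positive density and relative entropy $\mathcal K=o(n)$. Let $T$ be the increasing triangular map, in the order $1,\dots,n$, that sends the uniform law to it. Set $\lambda_v=\partial_vT_v$, so that $\mathbb E\sum\log\lambda_v=-\mathcal K$. The point $(1-r)x+rTx$ lies in $n\mathcal O$, and its law has relative entropy
$$-\mathbb E\sum_v\log(1-r+r\lambda_v)\in[0,r\mathcal K].\tag{4.1}$$
Dividing by $r\to0$, Fatou's lemma gives $\mathbb E\sum(\lambda_v-1)\le0$. Hence $\mathbb E\sum(\lambda_v-1-\log\lambda_v)\le\mathcal K$, and so $\sum\mathbb E|\lambda_v-1|=o(n)$.

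Given $x_1,\dots,x_{v-1}$, the density of $\gamma_v(x)$ is nonincreasing, and $\gamma_v(Tx)=\int_0^{\gamma_v(x)}\lambda_v$. For $F\ge0$, the set of $\gamma\le r$ with $\int_0^\gamma F>\varepsilon\gamma$ has measure at most $\varepsilon^{-1}\int_0^rF$. A nonincreasing density is a mixture of uniform densities on intervals $[0,r]$. Therefore
$$\sum_v\mathbb P\Big(\Big|\frac{\gamma_v(Tx)}{\gamma_v(x)}-1\Big|>\varepsilon\Big)\le\frac1\varepsilon\sum_v\mathbb E|\lambda_v-1|=o(n).\tag{4.2}$$
In particular, the mean of $\sum e^{-\gamma_v}$ is the same, up to $o(n)$, under all laws of relative entropy $o(n)$. Positivity of the density is no restriction here, since one may mix in a vanishing proportion of the uniform law.

Now let $Tx$ have a $\nu$-distributed linear extension and independent uniform order statistics, assuming again that $\nu$ is positive. Let $z=(x+Tx)/2$, and choose $v$ uniformly at random. By concavity and (4.2), $e^{-\gamma_v(z)}\le e^{-\gamma_v(x)}+o(1)$ in probability. By (4.1), the two sides have asymptotically equal means. So $\gamma_v(z)-\gamma_v(x)\to0$ in probability on the event $\gamma_v(x)\le1$.

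If $a$ is the parent of $v$ in $z$, then on this event both nonnegative quantities
$$x_v-x_a-\gamma_v(x),\qquad (Tx)_v-(Tx)_a-\gamma_v(Tx)$$
tend to zero. The coordinates of $x$, like those of $Tx$, form a uniform sample of $[0,n]$, so near ties close to $v$ have vanishing probability. Thus $a$ is the parent of $v$ in both $x$ and $Tx$, outside an event of probability $o(1)$.

Fix $\eta<1/2$, and join $v$ to its parent when $\gamma_v\le\eta$. We have shown that the forests of $x$ and $Tx$ differ by $o(n)$ edges in mean. Count the edges, the vertices having both a parent and a child, and the vertices having at least two children. Given the linear extension, the means of these counts are, up to $o(n)$,
$$\eta B+O(\eta^2n),\qquad \eta^2N_1+O(\eta^3n),\qquad \tfrac12\eta^2N_2+O(\eta^3n).$$
Indeed, a configuration of nonconsecutive letters requires one more small gap. Letting $\eta\to0$ proves the claim for $B,N_1,N_2$, and $N_3$ follows by duality. The variance estimate follows by conditioning on events of probability bounded below. ∎

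The last lemma passes from intervals to single values, by extracting Bernoulli parts as in [20].

**Lemma 4.3.** *Fix $\eta,t_0>0$. There is $c>0$ such that, for $n$ large and $|t|\le t_0$, the law of $D$ under $\mathbb P_t$ is a sum of nonnegative measures*
$$\pi*\beta+\pi'+\pi'',\tag{4.3}$$
*where $\beta$ is the binomial law $\mathcal B(\lfloor cn\rfloor,1/2)$, the mass of $\pi'$ is at most $e^{-cn}$, and $\pi''$ is supported in $[0,\eta n)$. Moreover, if $k\ge2\eta n$, $1\le L=o(n)$ and $\mathbb P_t(|D-k|\le\sqrt{nL})\ge e^{-L}$, then*
$$\log(h_{k+1}/h_k)=-t+O\big(\sqrt{L/n}\big).\tag{4.4}$$

*Proof.* Divide the positions into blocks of length $r=\lceil8/\eta\rceil$. If $D\ge\eta n$, at least $\eta n/(2r)$ blocks contain three descents or more.

Call a block *rich* if its letters have some linear extension with at least three descents. They also have one with no descent, and the two ends of the block contribute at most two descents. So, whatever the outside letters, $D$ takes two consecutive values as a rich block is reordered.

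Condition on the set of letters in each block. The cases with fewer than $\eta n/(2r)$ rich blocks give $\pi''$. In the other cases, select at least half of the rich blocks, pairwise nonadjacent, and condition on all the other letters. Then $D$ is a constant plus a sum of independent variables. Each of them is a shifted fair Bernoulli variable with probability bounded below. Chernoff's inequality gives (4.3).

Let $N=\lfloor cn\rfloor$. By our assumption and Hoeffding's inequality, $\pi$ gives mass at least $e^{-L}/4$ to the points within $C\sqrt{nL}$ of $k-N/2$. Hence $\pi*\beta(k)\ge n^{-1/2}e^{-C'L}$. In addition,
$$\beta(j+1)-\beta(j)=\frac{N-2j-1}{N+1}\big(\beta(j)+\beta(j+1)\big).$$
This is at most $n^{-1}e^{-C'L}$ in absolute value when $|N-2j-1|>C''\sqrt{nL}$ and $C''$ is large. Summing against $\pi$, we obtain $\mathbb P_t(D=k+1)/\mathbb P_t(D=k)=1+O(\sqrt{L/n})$, which is (4.4). ∎

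## 5. Proofs of the concentration and deviation results

*Proof of Theorem 3.2.* By Lemma 4.1, both $\log\mathbb Ee^{sX}$ and $\log\mathbb Ee^{sB}$ equal $\log(Z(s)/Z(0))+O(ns^2)$ for $|s|\le s_0$. The concave function $\log Z$ thus has derivative $\mathbb EX=\mathbb EB$ at zero, and it lies below its tangent. This proves both bounds for small $t$. For larger $t$, they follow from $0\le D,B\le n$. ∎

*Proof of Theorem 3.3.* We first check that $t$ is bounded. Let $m=\lfloor\eta n/2\rfloor$. Rounding up the points of $m\mathcal O$ shows that $\Omega(m)\ge e(P)m^n/n!$. Adding to $f(v)$ the size of the longest chain strictly below $v$ shows that $\bar\Omega(m+H-1)\ge\Omega(m)$. It follows from (2.1) that, for some $c=c(\eta)>0$,
$$\mathbb P(D<m)\ge c^n,\qquad \mathbb P(D>d-m)\ge c^n.$$
Convexity gives $\log\mathbb Ee^{tD}\le tk$. Hence $|t|\le2\eta^{-1}\log(1/c)$.

Let $\Lambda(t)=\log\mathbb Ee^{t(D-\mathbb ED)}$. By Theorem 3.2, $|k-\mathbb ED|=|\Lambda'(t)|\le\Lambda(2t)/|t|\le4Cn|t|$, so $nt^2\to\infty$. Passing to subsequences, there are two cases.

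Assume that $t\to0$. We apply Lemma 4.2 to the laws proportional to $e^{sB+\lambda s^2\Gamma}$, whose relative entropy is $O(n|s|)$, and integrate over $\lambda\in[0,1]$. For $s\to0$, this gives
$$\log\mathbb Ee^{sB+s^2\Gamma}=\log\mathbb Ee^{sB}+s^2\mathbb E\Gamma+o(ns^2).$$
Consequently, Lemma 4.1 leads to
$$\log\mathbb Ee^{sX}=\log\frac{Z(s)}{Z(0)}+s^2\,\mathbb E[\Gamma'-\Gamma]+o(ns^2).$$
As $\log Z$ is concave, we have, uniformly for $0<r\le|t|/2$,
$$\Lambda(t+r)+\Lambda(t-r)-2\Lambda(t)\le Cnr^2+o(nt^2).$$
Choose $r=o(|t|)$, with $r/|t|$ tending to zero so slowly that $nr^2\to\infty$ and the right side is $O(nr^2)$. The left side is the sum of the two nonnegative numbers $\log\mathbb E_te^{\pm r(D-k)}$. Hence $\mathbb P_t(|D-k|\le C'nr)\ge1/2$, and (4.4) applies with $L=C'^2nr^2=o(nt^2)$.

Assume now that $|t|$ is bounded away from zero. Let $G$ be a sum of $n+1$ independent geometric variables on $\{0,1,\dots\}$ with ratio $e^{-|t|}$, independent of $w$. Put $S=G+D$ if $t<0$, and $S=G+n-1-D$ if $t>0$. By (2.1), $\mathbb P_t(S=j)$ is proportional to $\Omega(j+1)e^{-|t|j}$ or to $\bar\Omega(j+1)e^{-|t|j}$. So $S$ is log-concave.

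Since $\operatorname{Var}S=O(n^2)$, the inequalities of Cantelli and Chebyshev provide a point of mass at least $cn^{-5}$ above $\mathbb ES-1$, and another below $\mathbb ES+1$. By unimodality, there is such a point within distance one of $\mathbb ES$. Moreover, $\mathbb P(|G-\mathbb EG|>\sqrt n\log n)\le2e^{-c\log^2n}$. Thus (4.4) applies with $L=4\log^2n$. ∎

## 6. The conditional variance

The goal of this section is to show that the variance of $D$, given a coarse description of $w$, is asymptotically deterministic.

### 6.1. A Bochner identity

Let $g$ be a centered function of $w$ with $\|g\|=1$. By connectedness, there is a function $u$ such that $g=\sum\xi_k$, where $\xi_k=\nabla_ku$. Put $\xi_0=\xi_n=0$. For every $F$, we have $\mathbb E[F\xi_k]=-\frac12\mathbb E[\nabla_kF\,\xi_k]$. Expanding $\|g\|^2$, as in the discrete Bochner method [4], gives
$$\sum_{k=0}^{n-1}\mathcal E_k+\sum_{|k-l|\ge2}\mathcal E_{kl}=1,\tag{6.1}$$
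where
$$\mathcal E_k=\mathbb E\big[\tfrac12\xi_k^2+\tfrac12\xi_{k+1}^2+2\xi_k\xi_{k+1}\big],\qquad \mathcal E_{kl}=\mathbb E[\xi_k\xi_l]=\tfrac14\|\nabla_l\xi_k\|^2.$$

**Lemma 6.1.** *We have $\mathcal E_k\ge0$ and $\|\xi_k\|\le\sqrt{2n}$. If $S$ is invariant under $\tau_k$ and $\tau_{k+1}$, then*
$$\big|\mathbb E[(b_{k+1}\xi_k+b_k\xi_{k+1})S]\big|\le\|S\|\,\mathcal E_k^{1/2}.\tag{6.2}$$
*In addition,*
$$\big|\mathbb E[b_kb_{k+2}\xi_{k+1}]\big|\le C(\mathcal E_k+\mathcal E_{k+1}+\mathcal E_{k,k+2})^{1/2}.\tag{6.3}$$

*Proof.* A nontrivial orbit of $\tau_k,\tau_{k+1}$ is an edge, a path with two edges, or a hexagon. Let $r_i$ be the successive increments of $u$ along it. The orbit average of the integrand of $\mathcal E_k$ is, respectively,
$$\tfrac12r_1^2,\qquad\tfrac13(r_1-r_2)^2,\qquad\tfrac16\sum_{i=1}^3(r_i+r_{i+3})^2+\tfrac13(r_1+r_3+r_5)^2.$$
The orbit average of $\xi_k\xi_{k+1}$ is, respectively, $0$, $-r_1r_2/3$ and $\frac16[(r_1+r_3+r_5)^2+\sum_{i\le3}r_ir_{i+3}]$. Hence $\mathbb E[\xi_k\xi_{k+1}]\ge-\frac12\|\xi_k\|\|\xi_{k+1}\|$, compare [19]. So $\mathcal E_k\ge\frac12(\|\xi_k\|-\|\xi_{k+1}\|)^2$, and (6.1) gives the bound on $\|\xi_k\|$.

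The orbit average of $b_{k+1}\xi_k+b_k\xi_{k+1}$ is $\pm(r_1-r_2)/3$ on a path, and zero otherwise. This proves (6.2).

For (6.3), condition on the letters outside positions $k,\dots,k+3$. There are finitely many posets on four elements. It therefore suffices to show that the linear form on the left vanishes whenever the three quadratic forms on the right do.

Denote a value of $\xi$ by a word with a bar at the relevant position. Let $a\prec a'$ and $b\prec b'$. If there is no other relation, the vanishing of the forms gives
$$[aa'|bb']=[a|ba'b']=[a|bb'a']=[ba|b'a']=-[bb'|aa'],$$
and the two contributions cancel. Otherwise $[aa'|bb']=0$. This is clear if $a'\prec b$. Failing that, it follows from the first equality if $a\prec b$, from $[aa'|bb']=[aba'|b']$ if $a'\prec b'$, and from the first three equalities if the only further relation is $a\prec b'$. ∎

Let $D_k$ count the descents of $w_1\cdots w_k$. We record two consequences:
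$$\operatorname{Var}F\le\frac{n^2}2\sum_k\|\nabla_kF\|^2,\qquad\operatorname{Var}D_k\le Cn.\tag{6.4}$$
The first, a spectral gap estimate of the kind obtained in [9, 28], follows by taking $g$ proportional to $F-\mathbb EF$. For the second, (6.2) bounds $\mathbb E[g\sum_{l<k}b_l]=\sum_{l<k}\mathbb E[b_l(\xi_{l-1}+\xi_{l+1})]$ by $\sum\mathcal E_l^{1/2}+\|\xi_k\|\le C\sqrt n$. Moreover, $\alpha_i$ and $\alpha_l$ are orthogonal when $|i-l|\ge2$.

### 6.2. Removing one element

Let $\mu(Q)$ be the mean number of descents for a subposet $Q$, and let $\mu_{pq}=\mu(\{w_{p+1},\dots,w_q\})$. The increments of the martingale $\mathbb E[D\mid w_1,\dots,w_p]$ differ from those of $\mu_{pn}$ by $O(1)$. Hence
$$\sum_p\|\mu_{pn}-\mu_{p+1,n}\|^2\le Cn.\tag{6.5}$$
By conditioning and duality, the same holds at either end of any window, with $n$ replaced by its length.

**Lemma 6.2.** *If $z$ is minimal or maximal in $P$, then $|\mu(P)-\mu(P-z)|\le Cn^{1/3}$.*

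*Proof.* By duality, assume that $z$ is minimal. We generate uniform linear extensions $w$ of $P$ and $w'$ of $P-z$, letter by letter. After $k$ steps, their sets of unused letters will be $R_k$ and $R_k-z_k$, with $z_k$ minimal in $R_k$ and $z_0=z$.

By (2.3), each letter other than $z_k$ is at least as likely to come next in $w'$ as in $w$. So we may take $w'_{k+1}=w_{k+1}$ and $z_{k+1}=z_k$ whenever $w_{k+1}\ne z_k$. When $w_{k+1}=z_k$, we draw $w'_{k+1}$ from the residual law and put $z_{k+1}=w'_{k+1}$.

Stop at the first $k$ such that $|\mu(R_k)-\mu(R_k-z_k)|\le n^{1/3}$. Each earlier disagreement is a step at which $\mu(R_k)$ jumps by more than $n^{1/3}$. By (6.5), the expected number of disagreements is at most $Cn^{1/3}$. Each of them affects at most two descents, and the lemma follows. ∎

### 6.3. Random cells

Fix an integer $m\ge2$ and let $\ell=\lfloor n/(2m)\rfloor$. Put $c_0=0$ and $c_m=n$. For $0<j<m$, let $c_j$ be uniform on $\{(2j-1)\ell+1,\dots,2j\ell\}$, these cuts being independent of each other and of everything else. The *cell* $Q_j$ is the set of letters in positions $c_{j-1}+1,\dots,c_j$. Let $nV$ be the sum over $j$ of the variance of the number of descents for the poset $Q_j$.

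**Proposition 6.1.** *We have $\limsup_n\operatorname{Var}V\le C/m$.*

*Proof.* Consider a cell occupying positions $p+1,\dots,q$. In this proof only, set $b_k=0$ unless $p<k<q$, let $B=\sum b_k$, and let $\beta=q-p-1-2\mu_{pq}$ be the mean of $B$ given the cell. Define
$$G=(B-\beta)^2-\sum_{|k-l|\le1}b_kb_l.$$
Given the cell, $\chi_k\chi_l$ and $b_kb_l$ have the same mean if $|k-l|\ge2$. The local average of $\chi_k\chi_{k+1}$ is $-1/3$ on both disconnected types of triples. Hence $4nV$ is, up to $O(m)$, the conditional mean of $\sum_jG_j+\Gamma$ given the cells. Here $G_j$ is the value of $G$ for $Q_j$, and $\Gamma$ is basic. By Lemma 4.2, it suffices to prove that $\operatorname{Var}\sum G_j\le Cn\ell+o(n^2)$.

Given $w$, the $G_j$ are $1$-dependent, and $\mathbb EG_j^2\le C\ell^2$ by Theorem 3.2. The randomness of the cuts thus contributes at most $Cn\ell$ to the variance. It remains to show that, for $g$ as in Section 6.1,
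$$\sum_j\mathbb E[G_jg]\le C\sqrt{n\ell}+o(n).\tag{6.6}$$

For fixed cuts, $\mathbb E[Gg]=\sum_{i=p}^q\mathbb E[G\xi_i]$. Let $S_i=\sum_{l\notin[i-1,i+2]}b_l-\beta$. If $p<i<q$, then $b_i\xi_i=0$, and the terms of $G$ that are invariant under $\tau_i$ do not contribute. Therefore
$$\mathbb E[G\xi_i]=2\,\mathbb E\big[\xi_i(b_{i+1}S_i+b_{i-1}S_{i-1}+b_{i-1}b_{i+1})\big].$$
Group the two terms containing $S_i$, and note that $\|S_i\|\le C\sqrt\ell$. By (6.1), (6.2) and (6.3), the interior indices of all cells contribute at most $C\sqrt{n\ell}$.

The boundary index $i=p$ requires a commutator estimate, similar in spirit to that of [12]. The index $i=q$ is symmetric. Let $\mathcal H$ be generated by the letters outside positions $p+3,\dots,q$. The variable $\Delta=\nabla_p(B-\beta)$ is $\mathcal H$-measurable, and
$$\nabla_pG=2\Delta(B-\beta)+\Delta^2+O(1).$$
By Lemma 6.2, both $\Delta$ and $\mathbb E[B\mid\mathcal H]-\beta$ are $O(n^{1/3})$. Moreover, $\operatorname{Var}(B\mid\mathcal H)\le C\ell$, while (6.4) gives $\mathbb E\operatorname{Var}(\xi_p\mid\mathcal H)\le C\ell^2\sum_l\mathcal E_{pl}$. Separating the conditional covariance of $B$ and $\xi_p$ from the remaining terms, we obtain
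$$|\mathbb E[G\xi_p]|\le C\ell^{3/2}\|\Delta\|\Big(\sum_l\mathcal E_{pl}\Big)^{1/2}+C\sqrt n\,\big(1+n^{1/3}\|\Delta\|\big).$$

Since $\mu_{p+1,q}$ is invariant under $\tau_p$, we have $\|\Delta\|\le1+4\|\mu_{pq}-\mu_{p+1,q}\|$. By (6.5), the average of $\|\Delta\|^2$ over the $\ell$ values of $p$ is bounded. Average over the cuts, sum over the cells, and use the Cauchy–Schwarz inequality with (6.1). The boundary terms total at most $C\ell\sqrt m+Cmn^{5/6}$, which proves (6.6). ∎

## 7. Proof of the central log-concavity

Let $Y=(D-\mathbb ED)/\sqrt n$. By Theorem 3.2, we may assume that $Y$ converges in law, together with its Laplace transform. We shall pass freely to further subsequences.

### 7.1. A noisy observation

Let $x_{w_k}=U_k$ be the uniform point of $\mathcal O$. Let $y=x+\varepsilon\zeta$, where $\zeta$ is an independent standard Gaussian vector and $1/\varepsilon$ is an integer. Let $\mathcal G$ be generated by the cuts, the cells and $U$. Put
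$$M=\mathbb E[Y\mid y],\qquad M'=\mathbb E[Y\mid\mathcal G].$$
We write $F\approx F'$ if $F-F'\to0$ in probability as $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$.

**Proposition 7.1.** *We have $M\approx\mathbb E[M\mid w]$, and $V\approx\sigma^2$ for a constant $\sigma\geq0$. If $\psi$ is a bounded function on $[0,1]$ with zero integral and $N=n^{-1/2}\sum_v\psi(x_v)$, then for all real $\theta$,*
$$\mathbb E[e^{\theta(Y+N)}\mid y]\approx e^{\theta(M+N)+\theta^2\sigma^2/2}.\tag{7.1}$$

*Proof.* We first claim that, for every function $F$ of $x$ and of the cuts with $\mathbb E[F\mid\mathcal G]=0$,
$$\mathbb E\big|\mathbb E[F\mid y]\big|\le\Big(\frac C{\varepsilon m}+o(1)\Big)\|F\|.\tag{7.2}$$
The left side is $\mathbb E[F\Phi(x)]$, where $\Phi$ is the Gaussian smoothing of a function bounded by one. Its gradient has norm at most $1/\varepsilon$, and its Hessian at most $2/\varepsilon^2$.

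Replace $k\mapsto U_k$ by its linear interpolation on a grid of mesh about $\sqrt n$. This moves $x$ to a point $\bar x$ with $\mathbb E|x-\bar x|^2=O(n^{-1/2})$. With probability tending to one, all the new spacings are at most $2/n$, and then $\sum_k(\nabla_k\Phi(\bar x))^2\le C/(\varepsilon n)^2$ for $n$ large. Applying (6.4) in each cell gives $\mathbb E\operatorname{Var}(\Phi(x)\mid\mathcal G)\le C/(\varepsilon m)^2+o(1)$. This proves (7.2).

Conversely, let $F=\mathbb E[M'\mid w]$. We claim that
$$\mathbb E\operatorname{Var}(F\mid y)\le C_m\varepsilon^2+o(1).\tag{7.3}$$
Up to $o(1)$, $F$ is a sum over the cells of the average, over their cuts $p,q$, of $(\mu_{pq}-\mathbb E\mu_{pq})/\sqrt n$. These terms are bounded in $L^2$ by (6.4). Multiply each of them by $g_pg_q$, where $g_p=(n+1)(U_{p+1}-U_p)$ and $g_0=g_n=1$, and call the result $\hat F$.

The spacings are independent of $w$, and a product of at most four distinct $g_p$ has mean $1+O(1/n)$. Hence $\|\hat F-F\|\to0$. When $g_pg_q>0$, the cell is determined by $x$, so $\hat F$ is a continuous, piecewise polynomial function on $\mathcal O$.

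Differentiating in $U_p$ produces the difference of the terms of indices $p-1$ and $p$, with a factor $(n+1)/\ell$. At the two ends of the range of a cut, it produces a single term. Thus (6.5) gives $\mathbb E|\operatorname{grad}\hat F|^2\le C_m$, and the Brascamp–Lieb inequality proves (7.3).

We may assume that $\|M\|^2$ has a limit $s(\varepsilon)$ for each $\varepsilon$. It increases to some $s$ as $\varepsilon$ decreases, since noise can be added to $y$. We have $\|M'\|^2=\mathbb E[YF]$ and $\|F\|\le\|M'\|$. So (7.3), with $\varepsilon$ arbitrarily small, gives $\limsup_n\|M'\|^2\le s$ for every $m$. On the other hand,
$$\|M'-M\|^2=\|M'\|^2-\|M\|^2+2\,\mathbb E[M(Y-M')].$$
The last term vanishes as $n\to\infty$ and then $m\to\infty$, by (7.2) and the boundedness of all moments. Hence $\|M-M'\|\approx0$. As $M'$ is a function of $w$ and of the independent cuts, it follows that $M\approx\mathbb E[M\mid w]$. Furthermore, $\mathbb EV=\|Y\|^2-\|M'\|^2+o(1)$. Proposition 6.1 therefore gives $V\approx\sigma^2$, where $\sigma^2=\lim\|Y\|^2-s$.

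Given $\mathcal G$, the cells are ordered independently. Applying Theorem 3.2 to each of them, we get
$$\log\mathbb E[e^{\theta Y}\mid\mathcal G]=\theta M'+\theta^2V/2+O(m^{-1/2})+o(1).$$
The variable $N$ is $\mathcal G$-measurable. It also satisfies $N\approx\mathbb E[N\mid y]$, by the Brascamp–Lieb inequality and smooth approximation of $\psi$ in $L^2$. All the exponentials involved have bounded moments of every order. Hence (7.1) follows from (7.2), applied to $e^{\theta N}(e^{\theta Y}-\mathbb E[e^{\theta Y}\mid\mathcal G])$. ∎

Taking $\psi=0$, we see that the law of $M$ converges in the iterated limit to a law $\nu$, and that the limit law of $Y$ is
$$\nu*\mathcal N(0,\sigma^2).\tag{7.4}$$

### 7.2. Log-concavity of $\nu$

The idea is that tilting the law of $y$ by $e^{\pm RM}$ almost preserves log-concavity, which forces $M$ to be almost affine.

Let $\varphi_0$ be the density of $y$, which is log-concave. For $\theta\ne0$, let $L=\lfloor n^{3/2}/|\theta|\rfloor$. Let $f$ be uniform among the maps $P\to\{1,\dots,L\}$ that preserve the order, weakly if $\theta<0$ and strictly if $\theta>0$. Denote by $\varphi_\theta$ the density of $f/L+\varepsilon\zeta$.

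If $f^\pm$ are the rounded averages of $f$ and $f'$, and $z=(y+y')/2$, then
$$|z-f^-/L|^2+|z-f^+/L|^2\le|y-f/L|^2+|y'-f'/L|^2+n/(2L^2).$$
It follows from (2.2) that, for $n$ large,
$$\varphi_\theta(y)\varphi_\theta(y')\le e\,\varphi_\theta(z)^2\qquad\text{for all }y,y'.\tag{7.5}$$

We next compare $\varphi_\theta$ with $\varphi_0$. The piecewise linear functions taking the value $(\mathbb ED_k-k\mathbb ED/n)/n$ at $k/n$ are $1$-Lipschitz and vanish at $0$ and $1$. We may assume that they converge uniformly to a function $\Psi$. Take $\psi=\Psi'$ in the definition of $N$.

By (2.1), the linear extension attached to $f$ is within $o(1)$, in total variation, of the law proportional to $e^{\theta Y}$. Given $w$, and for $\theta<0$, we can realize $f(w_k)-1-D_k$ as the number of points below $U_k$ in an independent uniform sample of size $L-1-D$. For $\theta>0$, we use ascents instead. In both cases, (6.4) gives
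$$f(w_k)/L=U_k-\theta\Psi(U_k)/\sqrt n+o(n^{-1/2})$$
in $L^2$, uniformly in $k$.

Thus $f/L$ is within Euclidean distance $o(1)$ of the image of $x$ under the coordinatewise inverse of $t\mapsto t+\theta\Psi(t)/\sqrt n$. After adding $\varepsilon\zeta$, this error is negligible in total variation. When $w$ is tilted by $e^{\theta Y}$, this image has density proportional to $e^{\theta Y}\prod_v(1+\theta\psi(x_v)/\sqrt n)$ on $\mathcal O$. The product differs from $\exp(\theta N-\frac{\theta^2}2\int\psi^2)$ by $o(1)$ in $L^2$. We conclude from (7.1) that, for deterministic numbers $c_\theta$,
$$\log\frac{\varphi_\theta(y)}{\varphi_0(y)}\approx\theta(M+N)+c_\theta.\tag{7.6}$$

It remains to remove $N$. Fix $R>1$, and choose a smooth compactly supported function $\rho$ with $\int_0^1(\psi-\rho)^2\le R^{-4}$. Put $\kappa=R\|\rho''\|_\infty$ and, for $\theta\in\{0,\pm R\}$,
$$\tilde\varphi_\theta(y)=c\,\varphi_\theta(y)\exp\Big(-\frac1{\sqrt n}\sum_v\big(\theta\rho(y_v)+\kappa y_v^2\big)\Big),$$
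where $c$ makes $\tilde\varphi_0$ a probability density. The new factor is log-concave. So $\tilde\varphi_0$ is log-concave, and $\tilde\varphi_{\pm R}$ satisfy (7.5).

Let $\mathbb Q$ be $\mathbb P$ reweighted by $e^{-\kappa|y|^2/\sqrt n}$, so that $y$ has density $\tilde\varphi_0$. The density of $\mathbb Q$ is bounded in $L^2$ and independent of $w$. Hence the relations $\approx$ remain valid under $\mathbb Q$, and $M$ still has limit law $\nu$.

Under $\mathbb Q$, the pairs $(x_v,y_v)$ are a reordering of an i.i.d. sample. The variance of $N-n^{-1/2}\sum\rho(y_v)$ is therefore at most $R^{-4}$ in the limit. By (7.6) and Chebyshev's inequality, there are deterministic numbers $c_\pm$ such that
$$\mathcal S=\big\{y:\ |\log(\tilde\varphi_{\pm R}/\tilde\varphi_0)(y)\mp RM(y)-c_\pm|\le2\ \text{ for both signs}\big\}$$
has $\mathbb Q$-probability at least $1-R^{-2}$ in the limit.

If $y$, $y'$ and their midpoint $z$ belong to $\mathcal S$, then (7.5) for both signs gives
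$$\sqrt{\tilde\varphi_0(y)\tilde\varphi_0(y')}\le\tilde\varphi_0(z)\exp\Big(5-R\Big|M(z)-\frac{M(y)+M(y')}2\Big|\Big).$$
In all cases, the left side is at most $\tilde\varphi_0(z)$. Let $I,J$ be open intervals, and let $K$ be the closure of $(I+J)/2$. The Prékopa–Leindler inequality yields
$$\sqrt{\mathbb Q(M\in I,\,y\in\mathcal S)\,\mathbb Q(M\in J,\,y\in\mathcal S)}\le\mathbb E_{\mathbb Q}\min\big(1,e^{5-R\operatorname{dist}(M,K)}\big)+\mathbb Q(y\notin\mathcal S).$$
Passing to the limit and then letting $R\to\infty$, we obtain $\nu(I)\nu(J)\le\nu(K)^2$.

The upper semicontinuous function $t\mapsto\nu([t-r,t+r])$ is thus midpoint log-concave, and hence log-concave. Letting $r\to0$ shows that $\nu$ is log-concave. By (7.4), the first assertion of Theorem 3.4 is proven.

### 7.3. End of the proof of Theorem 3.4

Assume that $\mathbb ED\ge\eta n$. By (4.3) with $t=0$ and Theorem 3.2, a large poset $Q$ with $\mu(Q)\ge\eta|Q|/2$ has descent variance at least $c|Q|$, where $c=c(\eta)>0$. The cells with this property have expected total size at least $\eta n/2-m$. Hence $\sigma^2\ge c\eta/2>0$.

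Let $g$ be the density of (7.4). Then $(\log g)''(t)=\sigma^{-4}v_t-\sigma^{-2}$, where $v_t$ is the variance of the law proportional to $e^{-(u-t)^2/(2\sigma^2)}\nu(du)$. Since $\nu$ is log-concave, this law is the image of $\mathcal N(0,\sigma^2)$ under a nondecreasing $1$-Lipschitz map [13]. So $v_t\le\sigma^2$. Equality would force this map to be a translation, and $\nu$ to have a log-affine density on the whole line, which is impossible. Thus $(\log g)''<0$ everywhere.

Finally, (4.3) and Theorem 3.2 give $|\mathbb Ee^{iuD}|\le e^{-cnu^2}+2e^{-cn}$ for $|u|\le\pi$. Use Fourier inversion and dominated convergence. For $j=0,1,2$, the $j$th difference of $n^{(j+1)/2}\mathbb P(D=k)$ equals $g^{(j)}((k-\mathbb ED)/\sqrt n)+o(1)$, uniformly in $k$. Consequently, uniformly for $|k-\mathbb ED|\le A\sqrt n$,
$$n\log\frac{h_{k-1}h_{k+1}}{h_k^2}=(\log g)''\Big(\frac{k-\mathbb ED}{\sqrt n}\Big)+o(1),$$
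which is negative for $n$ large. Every sequence of posets has a subsequence to which this argument applies, so the proof is complete. ∎

## 8. Proof of unimodality

We first deal with the two ends of the sequence. The injection below uses the bracketing rule of Greene and Kleitman [15].

**Lemma 8.1.** *For every poset and all $k\ge0$,*
$$4(k+1)h_{k+1}\ge(d-9k-3)h_k.$$
*In particular, $h_k\le h_{k+1}$ when $13k+7\le d$.*

*Proof.* Label $P$ level by level, the level of an element being the size of the longest chain ending at it. Then $i$ and $i+1$ lie in the same level for exactly $d$ values of $i$. Let $w$ have $k$ descents. We describe two ways of adding one descent.

First, if $i$ and $i+1$ lie in the same level and $i+1$ immediately follows $i$ in $w$, exchange them. Let $T(w)$ count these moves. A move is recovered from its result and one of its descents, so $\sum_wT(w)\le(k+1)h_{k+1}$.

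Next, let $p$ be an ascent of $w$. Call a later letter *low* or *high* according as it is smaller or larger than $w_p$. After position $p$, the word splits into maximal high and low blocks $A_1B_1A_2B_2\cdots$. Define a walk with one step for each pair of successive low letters. The step is $+1$ if they are adjacent in $w$ and increasing, and $-1$ otherwise.

Call $p$ *usable* if this walk has a positive maximum. The step at which the maximum is first reached splits a block $B_j$ into nonempty parts $B'B''$. Perform the replacement
$$A_1B_1\cdots A_{j-1}B_{j-1}\,A_jB'B''\ \longmapsto\ B_1A_1\cdots B_{j-1}A_{j-1}\,B'A_jB''.$$
Only pairs with the larger letter first are reversed, so the result is a linear extension. It has exactly $k+1$ descents, and $p$ is one of them.

In the new word, the chosen step has become $-1$ and the other steps are unchanged. It is the step following the last maximum of the new walk. Hence the new word and $p$ determine $w$. If $U(w)$ counts the usable ascents, we get $\sum_wU(w)\le(k+1)h_{k+1}$.

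Suppose that the ascent $p$ is not usable. The low letters up to any position $q$ split into $r$ maximal increasing factors, each preceded by a descent. As the walk stays nonpositive, there are at most $2r$ of these letters.

Consider now the letters at the non-usable ascents, and take the left-to-right maxima of this subword. Applying the previous bound from each maximum to the next, and after the last one, shows that at most $2k$ letters of the subword are discarded. So $w$ has an increasing subsequence missing only $E\le U(w)+3k+1$ letters.

Among the successive pairs of this subsequence, at most $E$ are nonadjacent in position and at most $E$ are nonconsecutive in value. Hence $i+1$ immediately follows $i$ for all but $3E$ values of $i$. Therefore $T(w)+3U(w)\ge d-9k-3$, and summing over $w$ proves the lemma. ∎

**Lemma 8.2.** *For every $\delta>0$, there is $\eta>0$ such that $h_{k+1}\le h_k$ whenever $n$ is large, $d\ge\delta n$ and $k\ge d-\eta n$.*

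*Proof.* We may assume that $\delta n/2\le k<d$. Use blocks of length $r=\lceil16/\delta\rceil$, as in Lemma 4.3. A linear extension with $k+1$ descents has at least $\delta n/(4r)$ blocks containing three descents or more. Sorting such a block decreases $D$, so some reordering of it decreases $D$ by exactly one.

Conversely, reorderings of nonadjacent blocks act additively on $D$, and $D\le d$. A linear extension with $k$ descents therefore has at most $2(d-k)$ blocks in which $D$ can be increased. Double counting gives
$$\frac{\delta n}{4r}\,h_{k+1}\le2\,r!\,(d-k)\,h_k,$$
which proves the lemma. ∎

*Proof of Theorem 3.1.* Consider any sequence of posets with $n\to\infty$ and $d\ge\delta n$. By Lemmas 8.1 and 8.2, there is $\eta>0$ such that, for $n$ large, $h_k\le h_{k+1}$ for $k\le3\eta n$ and $h_k\ge h_{k+1}$ for $k\ge d-3\eta n$. By Theorem 3.2, every mode is within $C\sqrt{n\log n}$ of $\mathbb ED$. Hence $2\eta n\le\mathbb ED\le d-2\eta n$.

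There is $A>0$ such that, for $n$ large, $h_{k+1}-h_k$ has the sign of $\mathbb ED-k$ whenever $\eta n\le k\le d-\eta n$ and $|k-\mathbb ED|\ge A\sqrt n$. Otherwise, we could choose exceptions along a subsequence with $|k-\mathbb ED|/\sqrt n\to\infty$. This would contradict Theorem 3.3, since $t$ has the sign of $k-\mathbb ED$.

Thus $(h_k)$ is nondecreasing up to $\mathbb ED-A\sqrt n$ and nonincreasing from $\mathbb ED+A\sqrt n$ on. In between, the ratio $h_{k+1}/h_k$ is decreasing, by Theorem 3.4 applied with $2A$. The sequence is therefore unimodal for $n$ large. As the sequence of posets was arbitrary, the theorem follows. ∎
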